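# CONTROL LIMIT REPAIR–REPLACEMENT POLICIES UNDER NONSTATIONARY DETERIORATION: EXPLICIT CONDITIONS AND A UNIVERSAL COST BOUND

Claude

*Autonomous unpublished manuscript*

A system whose costs and transition probabilities deteriorate with both its state and its age may be left alone, repaired, or replaced. Benyamini and Yechiali proved that a *3-way control limit policy* is optimal for such a system when, in addition to classical monotonicity conditions, the expected optimal future cost is superadditive. They asked for explicit conditions in place of this last assumption. We give such conditions, and show that superadditivity is needed only at the states and ages where they fail.

We then drop superadditivity altogether. Under the classical conditions alone, with bounded nonnegative costs, some 3-way control limit policy costs at most 3.26 times the optimum, whatever the number of states and the life span. The excess cost rate is also at most four times the price of a new system divided by its expected (discounted) optimal service life. The factor 3.26 cannot be lowered to 2.4. The results concern the average cost, for a finite maximal life span, and the infinite-horizon discounted cost, where the ratio includes the purchase of the first system.

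## 1. INTRODUCTION

Maintenance rules used in practice usually intervene once deterioration passes a fixed limit. Two questions arise about these control limit policies (CLPs): when are they optimal, and how much can they lose when they are not?

For stationary Markovian deterioration, Derman [3] and Kolesar [5] gave conditions for optimality when replacement is the only action, and Douer and Yechiali [4] did so when repairs are allowed. Benyamini and Yechiali [2] let all the data depend on the cumulative age of the system, which repair does not change. For replacement alone, the classical conditions still suffice. With repairs they do not, and the optimality of a 3-way CLP [2, Theorem 5] rests on a superadditivity assumption involving the unknown optimal cost function. Finding explicit and less restrictive conditions was left as an open problem.

Later structural results concern related settings. Oh and Özer [11] derive thresholds in stopping problems from a one-step benefit function, and Krishnamurthy [6] relaxes supermodularity to interval dominance on totally ordered state spaces. Kurt and Kharoufeh [7] let deterioration depend on the number of past repairs. Liu, Wu, Xie, and Kuo [9] obtain monotone control limits in a particular degradation model with age-dependent operating costs. Lee, Gong, and Garcia [8] study the computation of the best monotone policy. We know of no earlier bound on the loss incurred by CLPs in the model of [2].

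In this paper we improve the repair–replacement theorem of [2] in two ways, for bounded nonnegative costs and the infinite-horizon criteria specified in Section 2. Theorem 1 reaches the same conclusion under strictly weaker hypotheses, which include a sufficient condition stated in terms of the data alone. Theorem 2 uses only the classical conditions, and shows that two constant control limits and an age limit come within a factor 3.26 of the optimum. Theorem 3 shows that under the same conditions every 3-way CLP may lose a factor greater than 2.4.

Section 2 describes the model, and Section 3 reformulates it in terms of the worth of a used system. Section 4 gives the explicit conditions and an example. The upper and lower bounds are proved in Sections 5 and 6.

## 2. REPAIR–REPLACEMENT MODEL

The states are $0,\ldots,N$, with $N$ denoting failure, and the maximal life span is $T^*\le\infty$. A system operated in state $i$ at age $t$ costs $R_i(t)$, and is found in state $j$ at age $t+1$ with probability $P_{ij}(t+1)$. On finding it at $(i,t)$, with $t\ge1$, we may:

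- do nothing and operate it;
- repair it to a state $k<i$ at cost $C_{ik}(t)$ and operate it at $(k,t)$;
- replace it at cost $B_i(t)$ and operate a new system at $(0,0)$.

Replacement is mandatory in state $N$ and at age $T^*$. All costs are bounded and nonnegative, and we call $K=B_0(0)>0$ the *price* of a new system. We write $P_i(t)f=\sum_jP_{ij}(t)f(j)$, and denote by $B(t)$ the vector with entries $B_j(t)$. Monotonicity is understood in the weak sense.

A policy assigns an action to each pair $(i,t)$. Such policies suffice for the criteria below [12]. For a discount factor $0<\alpha<1$, let $\Phi^{(d)}(0,0)$ be the infinite-horizon discounted cost of policy $d$, and define its *cost rate* by
$$\Lambda(d)=(1-\alpha)\,[K+\Phi^{(d)}(0,0)].$$
For $\alpha=1$, we assume $T^*<\infty$ and let $\Lambda(d)$ be the long-run average cost. In both cases put $\lambda=\min_d\Lambda(d)$.

Rank the actions in the order do nothing, repair, replace. A policy is a *3-way CLP* if the rank of its action is increasing in both $i$ and $t$. We call a 3-way CLP *rectangular* if, for some $s$, its action depends only on the state at ages $1,\ldots,s$, and it always replaces at later ages.

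The following are Conditions 6.1, 6.3, 6.4, and 6.5 of [2]. They are assumed throughout, with the costs defined from age 0 on.

**Condition 2.1:** $R_i(t)$, $B_i(t)$, and $C_{ik}(t)$ are increasing in $i$ and $t$.

**Condition 2.2:** For each $r$, $\sum_{j\ge r}P_{ij}(t)$ is increasing in $i$ and $t$. Equivalently, $P_i(t)f$ is increasing in $i$ and $t$ whenever $f$ is increasing.

**Condition 2.3:** The differences $B_i(t)-R_i(t)$, $\;B_i(t)-C_{ik}(t)-R_k(t)$, and $C_{ik}(t)+R_k(t)-R_i(t)$ are decreasing in $i$ and $t$.

**Condition 2.4:** $C_{ik}(t)\le C_{ij}(t)+C_{jk}(t)$ and $B_i(t)\le C_{ik}(t)+B_k(t)$.

Theorem 5 of [2] makes two further assumptions, which we do not impose:
$$B_i(t)+R_0(0)\ge C_{ik}(t)+R_k(t)\ge R_i(t), \tag{1}$$
$$[P_i(t)-P_k(t)]\,\Phi(\cdot,t)\ \text{ is increasing in } t \text{ for } k<i. \tag{2}$$
Here $\Phi$ is the optimal cost function, or the relative cost function when $\alpha=1$. In [2], the superadditivity assumption (2) is written for finite horizons. It is preserved in the limits that lead to our two criteria.

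## 3. THE WORTH OF A USED SYSTEM

We begin with two standard devices: passing to one-step marginal costs (cf. [11]), and crediting a fixed amount for each period of service (cf. Aven and Bergman [1]). For $k<i<N$ and $t<T^*$, let
$$c_{ik}(t)=C_{ik}(t)+B_k(t)-B_i(t),$$
and for $i<N$ and $t<T^*$ let $c_{ii}(t)=0$ and
$$m_i(t)=R_i(t)-B_i(t)+\alpha P_i(t+1)B(t+1)+(1-\alpha)K.$$

LEMMA 1:

1. *$m_i(t)$ is nonnegative and increasing in $i$.*
2. *$c_{ik}(t)$ is nonnegative and increasing in $i\ge k$, and $c_{ik}(t)\le c_{ij}(t)+c_{jk}(t)$ for $k\le j\le i$.*
3. *$c_{ik}(t)+m_k(t)$ is increasing in $t$ for $k\le i$, and $c_{ik}(t)-m_i(t)$ is decreasing in $i>k$.*

PROOF: By Conditions 2.1 and 2.2, $P_i(t+1)B(t+1)$ is increasing in $i$ and $t$, and is at least $K$. The monotonicity statements follow on substituting the definitions and using Condition 2.3. In particular, $m_i(t)\ge m_0(0)\ge R_0(0)\ge0$. Condition 2.4 gives $c_{ik}(t)\ge0$ and the triangle inequality. ■

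Consider one system under policy $d$. Let $\tau$ be its replacement age, $X_t$ its observed state, and $k_t$ the state in which it is operated. Put $z_t=c_{X_tk_t}(t)+m_{k_t}(t)$ and
$$L_d=\mathbb E\sum_{t<\tau}\alpha^t,\qquad Z_d=\mathbb E\sum_{t<\tau}\alpha^tz_t .$$
By telescoping, $Z_d$ equals the expected discounted operating and repair cost of the system plus $\mathbb E\,\alpha^\tau[B_{X_\tau}(\tau)-K]$. Since $1-\mathbb E\alpha^\tau=(1-\alpha)L_d$, renewal at $\tau$ gives
$$\Lambda(d)=\frac{K+Z_d}{L_d}. \tag{3}$$
For $\alpha=1$, this is the renewal reward formula.

Suppose now that the system earns $g$ in each period of service. Its maximal expected discounted profit $w_g(i,t)$, from $(i,t)$ until replacement, is the bounded solution of
$$\begin{aligned}
u_g(k,t)&=g-m_k(t)+\alpha P_k(t+1)\,w_g(\cdot,t+1),\\
w_g(i,t)&=\max\Big\{0,\ \max_{k\le i}\,[u_g(k,t)-c_{ik}(t)]\Big\},
\end{aligned}\tag{4}$$
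with $w_g=0$ in state $N$ and at age $T^*$. Let $d_g$ be the policy that replaces when $w_g(i,t)=0$, and otherwise operates the system in the smallest maximizing state $k$.

LEMMA 2: *The function $w_g(i,t)$ is decreasing in $i$ and $t$. At each age, the rank of the action of $d_g$ is increasing in $i$.*

PROOF: Successive approximations of Eq. (4), started from zero, converge to $w_g$. Suppose that one approximation is decreasing in both variables. By Lemma 1 and Condition 2.2, the resulting $u_g(k,t)$ is decreasing in $k$, and $u_g(k,t)-c_{ik}(t)$ is decreasing in $t$. For $i<j<N$, the quantity $u_g(k,t)-c_{jk}(t)$ is at most $u_g(k,t)-c_{ik}(t)$ if $k\le i$, and at most $u_g(i,t)$ if $k>i$. Hence the next approximation is also decreasing, and so is the limit.

It follows that replacement in state $i$ implies replacement in all higher states. Finally,
$$u_g(k,t)-c_{ik}(t)-u_g(i,t)=u_g(k,t)-g-[c_{ik}(t)-m_i(t)]-\alpha P_i(t+1)w_g(\cdot,t+1)$$
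is increasing in $i>k$. Thus repair in state $i$ excludes doing nothing in any higher state. ■

We write $u$, $w$, and $d^*$ when $g=\lambda$. By Eq. (3), $u(0,0)=\max_d(\lambda L_d-Z_d)=K$. Therefore
$$0\le w(i,t)\le w(0,0)=K. \tag{5}$$

The policy $d^*$ is optimal from every initial pair. To verify this, set $\Phi(i,t)=B_i(t)-w(i,t)+v$, where $v=\mu=\lambda/(1-\alpha)-K$ if $\alpha<1$, and $v=0$, $\mu=\lambda$ if $\alpha=1$. With continuation cost $\Phi$, replacement at $(i,t)$ costs $B_i(t)+\mu$, while operation in state $k\le i$ costs
$$B_i(t)+\mu-[u(k,t)-c_{ik}(t)].$$
So $\Phi$ solves the discounted or average optimality equations, and $d^*$ attains the minimum in them.

## 4. EXPLICIT CONDITIONS FOR OPTIMALITY

For $k<i<N$, let $a_{ik}(t)=m_i(t)-m_k(t)-c_{ik}(t)$. The advantage of repairing to $k$ over doing nothing is
$$\begin{aligned}
A_{ik}(t)&=u(k,t)-c_{ik}(t)-u(i,t)\\
&=a_{ik}(t)+\alpha[P_k(t+1)-P_i(t+1)]\,w(\cdot,t+1)\\
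&=R_i(t)-R_k(t)-C_{ik}(t)+\alpha[P_i(t+1)-P_k(t+1)]\,\Phi(\cdot,t+1).
\end{aligned}\tag{6}$$
We bound the terms involving $w$ by means of the data, in the spirit of action elimination [10].

Fix any $\bar\lambda\ge\lambda$. One may take $K+m_0(0)$, which is the cost rate of replacing in every period, or the cost rate of any other trial policy. For $j<i<N$ and $t<T^*$, let $b_{ij}(t)=\min\{c_{ij}(t),K\}$. Let $b_{Nj}(t)=K$ for $t<T^*$, and let all $b_{ij}(T^*)$ be zero. For $l\le j<N$, define
$$e_{jl}(t)=\bar\lambda-c_{jl}(t)-m_l(t)+\alpha\sum_{r<j}P_{lr}(t+1)\,b_{jr}(t+1),$$
and put $D_j(t)=\max\{0,\max_{l\le j}e_{jl}(t)\}$ and $D_N(t)=0$.

LEMMA 3:

1. *For $r<j\le N$, $\ 0\le w(r,t)-w(j,t)\le b_{jr}(t)$.*
2. *If $d^*$ operates a system found at $(j,t)$ in state $l$, then $w(j,t)-w(j,t+1)\le e_{jl}(t)$. In all cases, $0\le w(j,t)-w(j,t+1)\le D_j(t)$.*

PROOF: The lower bounds come from Lemma 2. If $j<N$ and $w(r,t)=u(l,t)-c_{rl}(t)$, then the triangle inequality gives
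$$w(j,t)\ge u(l,t)-c_{jl}(t)\ge w(r,t)-c_{jr}(t).$$
If $w(r,t)=0$, there is nothing to prove. Together with (5), this proves part 1.

For part 2, substitute in Eq. (4) the bounds $w(r,t+1)\le w(j,t+1)+b_{jr}(t+1)$ for $r<j$, and $w(r,t+1)\le w(j,t+1)$ for $r\ge j$. We obtain $w(j,t)\le e_{jl}(t)+\alpha w(j,t+1)$. If $d^*$ replaces at $(j,t)$, both values of $w$ are zero. ■

For fixed $k<i$, write $\delta_j(t)=P_{kj}(t)-P_{ij}(t)$ and $\gamma_r(t)=\sum_{j\le r}\delta_j(t)$, and let
$$S_{ik}(t)=\sum_{j<i}[\delta_j(t)]^+\,b_{ij}(t)+\sum_{j>i}[-\delta_j(t)]^+\,b_{ji}(t).$$
Call a triple $(i,k,t)$, with $k<i<N$ and $1\le t<T^*-1$, *regular* if at least one of the following holds:

(a) $a_{ik}(t)+\alpha S_{ik}(t+1)<0$;

(b) $e_{ii}(t+1)<0$, or $a_{il}(t+1)\ge0$ for some $l<i$;

(c) $\displaystyle a_{ik}(t+1)-a_{ik}(t)\ge\alpha\sum_j[\delta_j(t+1)]^+D_j(t+1)+\alpha\sum_{r<N}[\gamma_r(t+1)-\gamma_r(t+2)]^+\,b_{r+1,r}(t+2)$.

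**Condition 4.1:** Every triple is regular.

THEOREM 1: *Under Conditions 2.1–2.4 and 4.1, the optimal policy $d^*$ is a 3-way CLP, for either criterion of Section 2. More generally, Condition 4.1 may be replaced by the requirement that $A_{ik}(t+1)\ge A_{ik}(t)$ at those triples which are not regular.*

PROOF: By Lemma 2, the rank is increasing in the state, and replacement at $(i,t)$ implies replacement at $(i,t+1)$. It remains to exclude the case in which $d^*$ repairs to $k$ at $(i,t)$ and does nothing at $(i,t+1)$. In that case $t+1<T^*$, and our rule for breaking ties gives
$$A_{ik}(t)\ge0,\qquad A_{il}(t+1)<0\quad\text{for all } l<i. \tag{7}$$

Since $\sum_j\delta_j(t+1)=0$, we may subtract $w(i,t+1)$ from every entry of $w(\cdot,t+1)$ in Eq. (6). Lemma 3 then gives $A_{ik}(t)\le a_{ik}(t)+\alpha S_{ik}(t+1)$, so (a) contradicts (7).

Since $d^*$ does nothing at $(i,t+1)$, Lemma 3 gives $e_{ii}(t+1)\ge0$. Also, $a_{il}(t+1)\le A_{il}(t+1)<0$ by Condition 2.2 and Lemma 2. Hence (b) fails.

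Finally, summation by parts in Eq. (6) yields
$$\begin{aligned}
A_{ik}(t)-A_{ik}(t+1)={}&a_{ik}(t)-a_{ik}(t+1)+\alpha\sum_j\delta_j(t+1)\,[w(j,t+1)-w(j,t+2)]\\
&+\alpha\sum_{r<N}[\gamma_r(t+1)-\gamma_r(t+2)]\,[w(r,t+2)-w(r+1,t+2)].
\end{aligned}$$
By Lemma 3, (c) implies $A_{ik}(t+1)\ge A_{ik}(t)$. This inequality contradicts (7), whether it follows from (c) or is assumed. ■

Condition 2.3 and assumption (2) make the last line of Eq. (6) increasing in $t$ for every triple. Theorem 1 therefore contains Theorem 5 of [2] in our setting.

Each test has an economic meaning. Test (a) says that repairing now costs more than correcting the consequences one period later. Test (b) says that at the next age, waiting is too expensive compared with the overall cost rate or with a repair. Test (c) says that the immediate advantage of repair grows fast enough to offset the loss of worth with age. Its second sum vanishes when the transition probabilities do not depend on age.

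The next observation shows how restrictive assumption (2) is.

PROPOSITION 1: *Suppose that $T^*<\infty$, that $B_i(T^*)$ is the same for all $0\le i\le N$, and that (1) and (2) hold. Then some optimal policy never repairs.*

PROOF: By Eq. (6), $A_{ik}(t)\le A_{ik}(T^*-1)=(R_i-R_k-C_{ik})(T^*-1)\le0$. ■

As an example, let $N=3$, $T^*=6$, and $\alpha=1$. Take $B_i(t)=20$, $C_{ik}(t)=8$, $(R_0,R_1,R_2)(t)=(t,\,t+1,\,t+8)$, and
$$P=\begin{bmatrix}1/2&1/4&1/4&0\\0&3/4&1/4&0\\0&0&1/2&1/2\end{bmatrix}.$$
Conditions 2.1–2.4 and (1) hold, with $m=R$ and $c=C$. Replacing in state 2 or at age 4 gives $K+Z_d=24$ and $L_d=175/64$, so we may take $\bar\lambda=9$. State 1 passes test (a), since $a_{10}+S_{10}=-7+4$. State 2 passes test (b), since $e_{22}(t+1)=-t$. Thus a 3-way CLP is optimal.

Solving Eq. (4) confirms this, with $\lambda=2267/303$. States 0 and 1 are left alone until age 6. State 2 is repaired to 0 at ages 1 and 2, and replaced from age 3 on. Both repairs are strictly optimal, so (2) fails by Proposition 1.

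## 5. A UNIVERSAL COST BOUND

We now assume only Conditions 2.1–2.4. The idea is to take the actions prescribed at a single age $s$ and use them at all earlier ages. A younger system does at least as well under these actions, and the resulting policy is rectangular.

LEMMA 4: *Let $0\le s<T^*$ and $0<\varphi\le w_g(0,s)$. There is a rectangular policy $d$ with $\tau\le s+1$ such that the numbers $q_t=\alpha^t\Pr(\tau>t)$ satisfy*
$$Z_d\le gL_d-\varphi(1-q_s), \tag{8}$$
$$g\sum_{t<r}q_t\ge\varphi(1-q_r),\qquad 0\le r\le s. \tag{9}$$

PROOF: Put $\theta=w_g(0,s)-\varphi\ge0$ and $f(i)=[w_g(i,s)-\theta]^+$. Then $f$ is decreasing, $f(0)=\varphi$, and $f(N)=0$. At ages up to $s$, let $d$ replace if $f(i)=0$, and otherwise take the action of $d_g$ at $(i,s)$. At later ages let it replace. By Lemma 2, $d$ is rectangular.

Suppose that $f(i)>0$, and let $k$ be the state chosen for operation. For $t\le s$, Lemmas 1 and 2 and Condition 2.2 give
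$$\begin{aligned}
w_g(i,s)&=g-c_{ik}(s)-m_k(s)+\alpha P_k(s+1)\,w_g(\cdot,s+1)\\
&\le g-c_{ik}(t)-m_k(t)+\alpha P_k(t+1)\,w_g(\cdot,s).
\end{aligned}$$
Since $w_g(\cdot,s)\le f+\theta$ and $\alpha\theta\le\theta$,
$$f(i)\le g-c_{ik}(t)-m_k(t)+\alpha P_k(t+1)f. \tag{10}$$

Let $F_t=\alpha^t\,\mathbb E[f(X_t);\,\tau\ge t]$. Then $F_0=\varphi$ and $F_{s+1}\le\varphi q_s$. For $t\le s$, we have $f(X_t)=0$ on the event $\tau=t$. Hence $F_t\le\varphi q_t$, and inequality (10) yields
$$F_t-F_{t+1}\le gq_t-\alpha^t\,\mathbb E[z_t;\,\tau>t].$$
Summing over $t\le s$ proves (8). Summing over $t<r$ and using $z_t\ge0$ proves (9). ■

Let $\ell=L_{d^*}$ be the expected discounted service life under the optimal policy. Note that $1\le\ell\le T^*$, and that $K/\ell\le\lambda$ by Eq. (3).

THEOREM 2: *Under Conditions 2.1–2.4, and for either criterion of Section 2, there is a rectangular 3-way CLP $d$ with*
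$$\Lambda(d)\le\min\Big\{3.26\,\lambda,\ \ \lambda+\frac{4K}{\ell}\Big\}.$$

PROOF: We construct one policy for each bound, and take the better of the two.

*The first bound.* Let $y=2.26$, which satisfies
$$y-1-\ln y\ge 1/y. \tag{11}$$
Set $\varphi=K/y$ and $s=\lfloor(K-\varphi)/\lambda\rfloor$. Then $s<K/\lambda\le T^*$. By Eq. (4) and Lemmas 1 and 2, $w(0,t)\le\lambda+w(0,t+1)$, and so
$$w(0,s)\ge K-\lambda s\ge\varphi.$$
Apply Lemma 4 with $g=\lambda$. For $0\le x\le y-1$, define $q(x)=q_{\lfloor\varphi x/\lambda\rfloor}$ and $Q(x)=\int_0^xq(\xi)\,d\xi$. With $r=\lfloor\varphi x/\lambda\rfloor\le s$, inequality (9) gives
$$Q(x)\ge\frac\lambda\varphi\sum_{t<r}q_t\ge1-q(x).$$
Thus $(e^xQ)'\ge e^x$ almost everywhere, and $Q(x)\ge1-e^{-x}$. Using $q(x)\ge q_s$ and (11), we get
$$\frac{\lambda L_d}{\varphi}\ge Q(y-1)\ge Q(\ln y)+q_s\,(y-1-\ln y)\ge\frac{y-1+q_s}{y}.$$
It now follows from (3) and (8) that
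$$\Lambda(d)\le\lambda+\frac{\varphi\,(y-1+q_s)}{L_d}\le(1+y)\lambda .$$

*The second bound.* Set $s=\lfloor\ell/2\rfloor<T^*$ and $g=\lambda+K/(\ell-s)$. With credit $\lambda$, the expected discounted profit of $d^*$ over one life is $K$. The part earned before age $s$ is at most $K$: it is zero if $s=0$, and otherwise it is the profit of a policy that replaces by age $s$. The part earned from age $s$ on is therefore nonnegative.

The expected discounted duration of this second part is at least $\ell-s$. Raising the credit to $g$ makes its profit at least $K$. Consequently, under $d^*$,
$$K\le\alpha^s\,\mathbb E[w_g(X_s,s);\,\tau\ge s]\le w_g(0,s).$$
Apply Lemma 4 with $\varphi=K$. Since $L_d\ge(s+1)q_s$,
$$\Lambda(d)\le g+\frac{Kq_s}{L_d}\le\lambda+\frac K{\ell-s}+\frac K{s+1}\le\lambda+\frac{4K}\ell.\qquad■$$

Once $\lambda$ and $\ell$ are known, each of the two policies is obtained from one solution of Eq. (4). The second bound shows that rectangular policies are nearly optimal whenever the capital cost $K/\ell$ is a small share of $\lambda$, however irregular the optimal repair region may be.

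## 6. A LOWER BOUND

For $x\ge0$, let $h(x)$ be the largest root in $[0,1)$ of $h=1-e^{-hx}$. The function $h$ is continuous and increasing, vanishes on $[0,1]$, and satisfies
$$\int_0^xe^{-h(x)\xi}\,d\xi=\min\{x,1\}. \tag{12}$$
Define
$$\kappa=\int_0^\infty\exp\Big(-\int_0^xh(\xi)\,d\xi\Big)\,dx .$$

LEMMA 5: $\kappa>2.4$.

PROOF: On $(1,\infty)$, the inverse of $h$ is $x(z)=-\ln(1-z)/z=\sum_{j\ge0}z^j/(j+1)$. Integration by parts gives
$$\int_0^{x(z)}h(\xi)\,d\xi=-\ln(1-z)-\sum_{j\ge1}\frac{z^j}{j^2}.$$
Moreover, $(1-z)x'(z)=\sum_{j\ge0}z^j/[(j+1)(j+2)]$. Write $\exp(\sum_{j\ge1}z^j/j^2)=\sum_n\beta_nz^n$, so that $\beta_0=1$ and $n\beta_n=\sum_{j=1}^n\beta_{n-j}/j$. Changing variables, we obtain
$$\kappa=1+\sum_{n\ge0}\beta_nI_n,\qquad I_n=\sum_{j\ge0}\frac1{(j+1)(j+2)(n+j+1)}.$$
Partial fractions give $I_0+I_1=1$ and $I_n=(n-H_n)/[n(n-1)]$ for $n\ge2$, where $H_n$ is the $n$th harmonic number. Since $\beta_0=\beta_1=1$, the first two terms of the series add up to 1. The next five exceed $0.187$, $0.102$, $0.059$, $0.036$, and $0.023$, and all terms are positive. ■

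THEOREM 3: *For every $\kappa'<\kappa$ there is a model with constant costs and $T^*<\infty$, satisfying Conditions 2.1–2.4 and (1), in which every 3-way CLP $d$ has $\Lambda(d)>\kappa'\lambda$. This holds for $\alpha=1$ and for all $\alpha$ sufficiently close to 1.*

PROOF: There are finitely many policies when $T^*<\infty$, and (3) is continuous in $\alpha$. It is therefore enough to treat $\alpha=1$.

*The model.* Fix an integer $J\ge2$, and let $N=J^2$. For $i<N$, put $x_i=(i+1)/J$ and $h_i=h(x_i)$. For an integer $M\ge N$, set
$$\Delta=M^{N+2},\qquad K=J\Delta,\qquad T^*=N\Delta,\qquad \nu(t)=\lfloor t/\Delta\rfloor .$$
Let $R_i(t)=0$, $C_{ik}(t)=M$, and $B_i(t)=K$. A system operated at $(i,t)$ fails with probability $h_i/K$. If it does not fail and $i<N-1$, it moves to $i+1$ with probability 1 when $i<\nu(t)$, and with probability $M^{-i-2}$ when $i\ge\nu(t)$. Otherwise it stays in state $i$.

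Failure probabilities increase with $i$, other transitions go up by at most one state, and the probabilities of moving up increase with $t$. Hence Condition 2.2 holds. The cost conditions are immediate, and $Z_d$ is the expected repair cost. Below, $M\to\infty$ with $J$ fixed.

*A good policy.* Repair to $\nu(t)$ whenever $\nu(t)<i<N$, and replace only when forced. Each period leads to a repair with probability at most $M^{-2}$, so $Z_d\le L_d/M$. The failure probability at age $t$ is at most $h_{\nu(t)}/K$, so
$$\frac{L_d}K\ge\frac1K\sum_{t<T^*}\prod_{r<t}\Big(1-\frac{h_{\nu(r)}}K\Big)\longrightarrow\kappa_J:=\int_0^J\exp\Big(-\int_0^xh_{\lfloor J\xi\rfloor}\,d\xi\Big)dx .$$
By Eq. (3),
$$\lambda\le1/\kappa_J+o(1). \tag{13}$$

*An arbitrary 3-way CLP $d$.* Let $t^*$ be the first age $1\le t<T^*$ at which $d$ repairs or replaces at $(\nu(t),t)$, and let $t^*=T^*$ if there is none. Put $n=\nu(t^*-1)$, so that $t^*\le Kx_n$. By monotonicity, $d$ does nothing in states $i\le n$ before age $t^*$. From age $t^*$ on, it repairs or replaces in all states $i\ge\nu(t^*)$.

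Consider first the periods at ages $t\ge t^*$. One that does not begin with a repair is spent in a state below $\nu(t)$, and ends in failure or a move up. At most $N-1$ such periods can be consecutive. The number of periods at these ages is thus at most $N$ times one more than the number of repairs. As each repair costs $M\ge N$,
$$L_d\le N+Z_d+\mathbb E\min\{\tau,t^*\}. \tag{14}$$

Call a period before age $t^*$ *high* if the system is operated in a state $i\ge n$, and *low* otherwise. Each high period ends in failure with conditional probability at least $h_n/K$. By (12), the expected number of high periods is at most
$$\sum_{r<Kx_n}(1-h_n/K)^r\le1+K\int_0^{x_n}e^{-h_n\xi}\,d\xi\le1+K.$$

Low periods come in runs, within which the state cannot decrease. Given its start, a run has expected length at most $\sum_{i<n}M^{i+2}\le2M^{n+1}$. Every run after the first begins with a repair from a working state above $n$. Between two runs there must therefore be a move from $n$ to a working state $n+1$. Before age $t^*$, such a move has probability at most $M^{-n-2}$ per period. The expected number of low periods is thus at most
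$$2M^{n+1}(1+T^*M^{-n-2})\le2M^N+2T^*/M=o(K).$$

Substituting in (14), we find $L_d\le K+Z_d+o(K)$, uniformly in $d$. Hence $\Lambda(d)\ge1-o(1)$. Comparison with (13) gives $\Lambda(d)/\lambda\ge\kappa_J-o(1)$. By Fatou's lemma, $\liminf_{J\to\infty}\kappa_J\ge\kappa$, so it suffices to take first $J$ and then $M$ large. ■

Since $\lambda\ge K/\ell$, these examples also show that the coefficient 4 in Theorem 2 cannot be lowered to 1.4.

## 7. CONCLUSIONS

We have examined what remains of the optimality of 3-way CLPs when superadditivity is not assumed. Exact optimality holds under explicit tests on the data. These tests cover systems with a finite life span and a constant replacement cost in which repair is strictly beneficial, a case that the hypotheses of [2] exclude. Under the classical conditions alone, the worst-case ratio between the cost rate of the best 3-way CLP and the optimal cost rate is an absolute constant between 2.4 and 3.26.

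We have not determined this constant exactly. Condition 4.1 is sufficient, and we do not claim that it is necessary. It would also be of interest to obtain corresponding results for finite horizons, which are treated in [2] but not here.
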